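\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assm}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}

\title[Slow incentives in non-monotone games]{Slow Incentives Induce Social Optimality in Every Smooth Game, with a Sharp $3/2$ Threshold under Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Can a planner who must change prices slowly lead players to a social optimum when their learning does not settle under fixed prices? We construct one mechanism that does so in every atomic or non-atomic game with compact strategy sets and Lipschitz marginal costs. The game may be non-monotone, it may have many equilibria, and the optimum may be unstable for the learning dynamics. The planner observes only strategies and externalities, or only strategies if it knows the optimum. The learning rule is unknown and ranges over a class that contains atomic best response, projected gradient and logit updates. Price changes are bounded by a prescribed sequence $\beta_k$ that is negligible compared with the players' step size $\gamma_k$. Let $\gamma_k=k^{-a}$ and $\beta_k=k^{-b}$ with $1/2<a<b\le1$. If learning is noise-free, the mechanism succeeds for all such exponents. If learning is noisy, a mechanism that succeeds in all games exists if and only if $b<3a/2$. More precisely, the threshold is $\beta_k\asymp\gamma_k^{3/2}\sqrt{\log k}$, and the impossibility holds even for a planner who knows the game and the learning rule.
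\end{abstract}

\maketitle

\section{Introduction}

Charging players for their externalities makes the social optimum an equilibrium. It does not ensure that players who are learning will find this equilibrium. Sandholm \cite{San02,San05} showed that they do find it when the charges track the externalities instantaneously. Tolls, tariffs and taxes, however, can seldom move as fast as the behavior they regulate.

Maheshwari, Kulkarni, Wu and Sastry \cite{MKWS22,MKWS26} therefore studied a planner whose step size $\beta_k$ is negligible compared with the players' step size $\gamma_k$. Their planner moves the price towards the current externality. Their convergence theorem has two main hypotheses. First, for every fixed price, learning converges to a unique equilibrium. Second, the resulting price dynamics is cooperative or has a Lyapunov function. The first hypothesis looks unavoidable, because a slow price is almost constant on the players' clock. It is also restrictive: it fails in coordination games, under strong peer effects, and whenever learning cycles.

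The later two-timescale results that we know retain this stability requirement, directly or through assumptions on the game. This is so for the hypergradient method of Liu et al.\ \cite{Liu}, and for the results of Chandak, Bistritz and Bambos \cite{CBB} and of Vasileiou, Zhang and Zhang \cite{VZZ}, which concern strongly monotone games. Results for general games give the planner stronger instruments. Yan, Ye, Ishii and Hayakawa \cite{YYIH} stabilize gradient play with quadratic payments, so the marginal price moves with the strategy. Zhang et al.\ \cite{Zhang} steer no-regret learners with payments that can depend on the other players' current actions. This leaves open what slow linear prices can achieve in an arbitrary game.

We show that they can achieve the social optimum, with neither of the two hypotheses (Theorem \ref{thm:main}). The mechanism adds one correction term to the externality update and restarts when a simple test fails. It first brings the players almost to rest at a corner of the strategy set. It then moves them along a path of possibly unstable equilibria. Near such an equilibrium, a deviation of size $d$ grows by about $\gamma_kd$ per step, while the price can change by $\beta_k$. Deviations smaller than $\beta_k/\gamma_k$ can therefore be corrected, and the mechanism keeps them that small.

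Noise in the players' updates produces deviations of order $\sqrt{\gamma_k\log k}$ infinitely often. This suggests a threshold at $\beta_k\asymp\gamma_k^{3/2}\sqrt{\log k}$, and we prove that it is the exact order. Above it, our mechanism succeeds almost surely in every game. Below it, no mechanism can make play converge to a hyperbolic unstable profile (Theorem \ref{thm:lower} and Corollary \ref{cor:sharp}). The second statement is a version of Pemantle's non-convergence theorem \cite{Pem} in which a controller works against the instability. The step sizes used in \cite{CBB} lie below this threshold.

Several ingredients have precedents. Stabilization by small perturbations goes back to Ott, Grebogi and Yorke \cite{OGY}. Moving along unstable steady states under feedback is the method of Coron and Tr\'elat \cite{CT} and of Sieber and Krauskopf \cite{SK}. Our correction term is a washout filter \cite{AWC}; Shamma and Arslan \cite{SA} place such terms in the players' own updates. Searching through gains is standard in adaptive control \cite{Mar}. The social cost serves as a Lyapunov function for interior equilibria in \cite{VZZ}, and price updates driven by the error from a target appear in \cite{SCM,CBB}. What is new is global convergence in an unknown, non-monotone game under a vanishing speed limit, together with the matching impossibility result.

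Section \ref{sec:model} defines the games and the dynamics, Section \ref{sec:results} states the main results, and Section \ref{sec:apps} applies them. Section \ref{sec:concl} concludes. The main proofs are in the appendix.

\subsection*{Notations}
We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product. For the strategy set $X\subset\R^n$, let $V=\operatorname{span}(X-X)$ and let $\Pi$ be the orthogonal projection onto $V$. A convex function on $X$ is extended by $+\infty$, so its subdifferential includes the normal cone of $X$.

\section{Model}\label{sec:model}

\subsection{Static games}
We use the two models of \cite{MKWS22}, with compact strategy sets and a common notation.

\subsubsection{Atomic games}
Each of finitely many players $i$ chooses $x_i$ in a compact interval $X_i$ and pays $\ell_i(x)+p_ix_i$, where $\ell_i$ is convex in $x_i$. We set $F(x)=(\partial\ell_i(x)/\partial x_i)_i$.

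\subsubsection{Non-atomic games}
Each of finitely many populations $i$ has mass $M_i$ and a finite action set $S_i$. Its strategy set is $X_i=\{x_i\ge0:\sum_jx_i^j=M_i\}$, and action $j$ costs $\ell_i^j(x)+p_i^j$. We set $F(x)=(\ell_i^j(x))_{i,j}$.

\medskip
In both models $X=\prod_iX_i$. To include logit choice, let $h=0$ or, in a non-atomic game, let $h(x)=\eta^{-1}\sum_{i,j}x_i^j\log x_i^j$ with $\eta>0$. We call $x\in X$ an \emph{equilibrium for $p$} if
\begin{equation}\label{eq:VI}
\ip{F(x)+p}{y-x}+h(y)-h(x)\ge0\qquad\text{for all }y\in X,
\end{equation}
that is, if $-F(x)-p\in\partial h(x)$. These are the Nash equilibria when $h=0$ and the logit equilibria otherwise. They exist for any continuous $F$, by Brouwer's theorem.

Given a social cost $\Phi$, the \emph{externality} is $e(x)=\nabla\Phi(x)-F(x)$.

\begin{assm}\label{as:game}
The map $F$ is $L$-Lipschitz on $X$. The function $\Phi$ is convex with Lipschitz gradient, and $\Phi+h$ has a unique minimizer $x^\dagger$ on $X$.
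\end{assm}

The profile $x^\dagger$ is an equilibrium for $p^\dagger=e(x^\dagger)$, possibly one of many. It is the social optimum when $h=0$. In the logit case, $\Phi(x^\dagger)\le\min\Phi+\eta^{-1}\sum_iM_i\log|S_i|$.

\subsection{Learning dynamics}
All processes are adapted to a filtration $(\F_k)$, and the initial values $x_1\in X$ and $p_1\in\R^n$ are arbitrary.

\medskip
\noindent\textbf{Strategy update.}
At step $k$ the players select a response $f_k\in X$ and update by
\begin{equation}\label{eq:x}
x_{k+1}=(1-\gamma_k)x_k+\gamma_ky_{k+1},\qquad y_{k+1}\in X,\qquad \E[y_{k+1}\mid\F_k]=x_k+A(f_k-x_k).
\end{equation}
The diagonal matrix $A$ multiplies the coordinates of player or population $i$ by a learning rate $\alpha_i\in(0,1]$. The noise is $\xi_{k+1}=y_{k+1}-\E[y_{k+1}\mid\F_k]$. It can represent sampled actions or random revision opportunities. The model of \cite{MKWS22} has $A=I$ and $\xi\equiv0$.

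We make no assumption on the long-run behavior of \eqref{eq:x}. We only ask that, at the current marginal costs, the response be as good as any alternative up to quadratic adjustment terms.

\begin{assm}\label{as:rule}
There is $\kappa>0$ such that, for all $k$ and all $y\in X$,
\begin{equation}\label{eq:rule}
\ip{F(x_k)+p_k}{f_k-y}+h(f_k)-h(y)\le\kappa|x_k-y|^2-\kappa^{-1}|f_k-x_k|^2 .
\end{equation}
\end{assm}

\begin{prop}\label{prop:rules}
If $F$ is Lipschitz, Assumption \ref{as:rule} holds with $h=0$ for
\begin{itemize}
\item[(i)] best response in an atomic game in which each $\ell_i$ is uniformly strongly convex in $x_i$;
\item[(ii)] the projected gradient response $f_k=\operatorname{proj}_X(x_k-\eta(F(x_k)+p_k))$, for any $\eta>0$;
\item[(iii)] the equilibrium update, in which $f_k$ is the equilibrium for $p_k$, if $F$ is strongly monotone.
\end{itemize}
It holds with the entropic $h$ for the logit response $f_{i,k}^j\propto\exp(-\eta(\ell_i^j(x_k)+p_{i,k}^j))$.
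\end{prop}

In (i) and (ii) the inequality holds player by player. Players may therefore use different rules and switch between them according to the history.

\medskip
\noindent\textbf{Incentive update.}
A mechanism is \emph{slow} if its prices satisfy the speed limit
\begin{equation}\label{eq:slow}
|p_{k+1}-p_k|\le\beta_k\qquad\text{for all }k.
\end{equation}
The update $p_{k+1}=p_k+\beta_k(e(x_k)-p_k)$ of \cite{MKWS22} satisfies this up to a constant factor. Write
\[
\eps_k=\beta_k/\gamma_k,\qquad t_k=\textstyle\sum_{j<k}\gamma_j .
\]

\begin{assm}\label{as:steps}
The step sizes $\gamma_k,\beta_k\in(0,1]$ are deterministic, and
\begin{itemize}
\item[(i)] $\sum\gamma_k=\sum\beta_k=\infty$, $\sum\gamma_k^2<\infty$ and $\eps_k\to0$;
\item[(ii)] $\eps_{k+1}/\eps_k=1+o(\gamma_k)$.
\end{itemize}
\end{assm}

Part (i) is the step-size assumption of \cite{MKWS22}. The regularity condition (ii) holds for $\gamma_k=k^{-a}$ and $\beta_k=k^{-b}$ whenever $1/2<a<b\le1$.

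Our mechanism is driven by a signal $r_k=r(x_k,p_k)$ of one of two kinds:
\[
r(x,p)=e(x)-p\quad\text{(externality signal)},\qquad r(x,p)=x-x^\sharp\quad\text{(target signal)}.
\]
The target $x^\sharp\in X$ is chosen by the planner. In the logit case it must have positive coordinates.

In an atomic game, let $x^\circ$ be the profile of left endpoints and let $\nu=(1,\dots,1)$. In a non-atomic game, fix one action for each population and let $x^\circ$ put all mass on these actions. Let $\nu$ equal $0$ on them and $2$ on all other actions. In both cases
\begin{equation}\label{eq:nu}
\ip{\nu}{y-x^\circ}\ge|y-x^\circ|\qquad\text{for all }y\in X,
\end{equation}
because the left side is the $\ell^1$ norm of $y-x^\circ$.

The mechanism runs in rounds, with gains $K=1,2,\ 1,2,3,\ 1,2,3,4,\dots$. A round with gain $K$ has three stages.
\begin{enumerate}
\item \emph{Ramp.} Move the price in a straight line to $K\nu$, as fast as \eqref{eq:slow} allows. Let $k'$ be the time of arrival.
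\item \emph{Wait.} Hold the price until the first time $k_0$ with $t_{k_0}\ge t_{k'}+1/\eps_{k'}$.
\item \emph{Steer.} Set $z_{k_0}=x_{k_0}$ and, for $k\ge k_0$, update
\begin{align}
z_{k+1}&=z_k+\min\{1,K^2\gamma_k\}\,(x_k-z_k),\label{eq:z}\\
p_{k+1}&=p_k+K^{-4}\beta_kr_k+K(z_{k+1}-z_k).\label{eq:p}
\end{align}
The round ends at the first $k$ at which either \eqref{eq:p} would violate \eqref{eq:slow} or $\sum_{j=k_0}^{k-1}\beta_j|r_j|^2>K^7$. In that case \eqref{eq:p} is not applied, and the next round starts at time $k$.
\end{enumerate}

The mechanism is slow by construction. It uses the step sizes, the observed strategies and the signal. It does not know $F$, $L$, $\kappa$, $h$, the learning rates or the learning rule.

\section{General results}\label{sec:results}

\subsection{Convergence to the optimal incentive}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:game}--\ref{as:steps} hold. Suppose that either $\xi\equiv0$ or
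\begin{equation}\label{eq:noise}
\frac{\beta_k}{\gamma_k^{3/2}\sqrt{\log t_k}}\longrightarrow\infty .
\end{equation}
Then, almost surely, the mechanism uses finitely many rounds, and:
\begin{itemize}
\item[(a)] with the externality signal, $(x_k,p_k)\to(x^\dagger,p^\dagger)$;
\item[(b)] with the target signal, $x_k\to x^\sharp$, and $p_k$ converges if $x^\sharp$ is in the relative interior of $X$.
\end{itemize}
\end{theorem}

Part (b) uses no assumption on $\Phi$. When $h=0$, a planner who knows a global minimizer of an arbitrary social cost can thus induce it by observing strategies alone.

The proof writes the price as $p_k=Kz_k+s_k$. Since $z_k$ is a short moving average of $x_k$, the players behave as if they faced the game $F(x)+Kx$ with price $s_k$. For large $K$ this auxiliary game is strongly monotone, and the signal drives its equilibrium to the goal. The difficulty is that the feedback term $Kz_k$ naturally moves on the players' timescale. We show that the waiting stage places the players within $o(\eps_k)$ of the auxiliary equilibrium, and that with high probability they then stay within a small multiple of $\eps_k$ forever. On that event the feedback obeys the speed limit. The two stopping tests ensure that a round which never ends converges, even if its gain is too small for these estimates.

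There is no conflict with two-timescale theory \cite{Bor}. The normalized increment $(p_{k+1}-p_k)/\beta_k$ is bounded, but its sensitivity to $x_k$ is of order $1/\eps_k$. It is not a fixed Lipschitz function of the state.

\subsection{The threshold under noise}
The next result applies to every adapted price sequence that satisfies \eqref{eq:slow}. The planner may randomize and may know the game and the learning rule.

\begin{theorem}\label{thm:lower}
Let $\gamma_k=k^{-a}$ with $1/2<a<1$, let $F$ be Lipschitz, and let $f_k=f(x_k,\Pi p_k)$ satisfy Assumption \ref{as:rule}. Let $x^\sharp$ be in the relative interior of $X$ and put $p^\sharp=-\Pi(F+\nabla h)(x^\sharp)$. Suppose that:
\begin{itemize}
\item[(i)] $f$ is continuously differentiable near $(x^\sharp,p^\sharp)$, and $f(x^\sharp,p^\sharp)=x^\sharp$;
\item[(ii)] the map $H=A(D_xf(x^\sharp,p^\sharp)-I)$ on $V$ has an eigenvalue with positive real part and none with zero real part;
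\item[(iii)] for some $\sigma_0>0$, we have $\E[\ip{\xi_{k+1}}{v}^2\mid\F_k]\ge\sigma_0^2|v|^2$ for all $v\in V$ whenever $(x_k,\Pi p_k)$ is in a fixed neighborhood of $(x^\sharp,p^\sharp)$.
\end{itemize}
Then there is $c_0>0$ such that, if $\beta_k\le c_0\gamma_k^{3/2}\sqrt{\log k}$ for large $k$, every slow mechanism has $\PP(x_k\to x^\sharp)=0$.
\end{theorem}

Call a mechanism \emph{universal} if $x_k\to x^\dagger$ almost surely for all games and all updates \eqref{eq:x}, noisy or not, that satisfy Assumptions \ref{as:game} and \ref{as:rule}.

\begin{cor}\label{cor:sharp}
Let $\gamma_k=k^{-a}$ with $1/2<a<1$, and let Assumption \ref{as:steps} hold. If $\beta_k/(\gamma_k^{3/2}\sqrt{\log k})$ tends to infinity, there is a universal slow mechanism. If this ratio is bounded, there is a two-player quadratic game with noisy best response in which every slow mechanism fails almost surely. In particular, for $\beta_k=k^{-b}$ with $a<b\le1$, a universal slow mechanism exists if and only if $b<3a/2$.
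\end{cor}

\begin{remark}
Proposition \ref{prop:rules} omits exact best response in non-atomic games, and this omission is necessary even without noise. Take one population of mass $1$ with two actions, $\ell^j(x)=-x^j$, $\Phi(x)=|x|^2$ and $A=I$. The population responds with the first action if $\Delta_k=(x_k^1-x_k^2)-(p_k^1-p_k^2)\ge0$, and with the second otherwise. Suppose that $x_k\to x^\dagger=(\frac12,\frac12)$. Then $x_k^1-x_k^2$ moves by $(1+o(1))\gamma_k$ in the direction of the sign of $\Delta_k$, while $p_k^1-p_k^2$ moves by $o(\gamma_k)$. The response is therefore eventually constant and $x_k$ tends to a vertex, a contradiction.
\end{remark}

\section{Applications}\label{sec:apps}

\subsection{Atomic networked aggregative games}
Let $\ell_i(x)=\frac12x_i^2-x_i\sum_jW_{ij}x_j$ with $W_{ii}=0$. Let $\Phi(x)=\frac12|x-x^\dagger|^2$, with $x^\dagger$ in the interior of the box $X$. Players use best response with $A=I$. For unconstrained strategies, \cite{MKWS22} proves convergence when all eigenvalues of $W$ have real part less than $1$. Here $H=W-I$, and Theorems \ref{thm:main} and \ref{thm:lower} give the following.

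\begin{prop}
Let $\gamma_k=k^{-a}$ and $\beta_k=k^{-b}$ with $1/2<a<b\le1$. If $\xi\equiv0$ or $b<3a/2$, the mechanism induces $x^\dagger$ almost surely for every network $W$. Suppose instead that $b\ge3a/2$, that the noise satisfies condition (iii) of Theorem \ref{thm:lower}, and that $W$ has an eigenvalue with real part above $1$ and none with real part $1$. Then every slow mechanism fails almost surely.
\end{prop}

\subsection{Non-atomic routing games}
Consider any network with several classes of travelers and a toll for each class and route. Route costs may be arbitrary Lipschitz functions of the whole flow. This allows asymmetric interactions between vehicle classes or at junctions, which can destroy monotonicity and uniqueness of equilibrium. If the social cost satisfies Assumption \ref{as:game}, Theorem \ref{thm:main}(a) applies to projected gradient and logit travelers. If the social cost is not convex, Theorem \ref{thm:main}(b) still leads projected gradient travelers to any optimal flow that the planner specifies.

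\subsection{Stochastic fictitious play}
In a finite game, let $x_{i,k}$ be the empirical distribution of player $i$'s actions, and let $\ell_i^j(x)$ be the expected cost of action $j$ against independent play from $x_{-i}$. Each player samples an action from the logit response. This is \eqref{eq:x} with $A=I$ and $\gamma_k=1/(k+1)$. The choice $\beta_k=1/((k+2)\log(k+2))$ satisfies Assumption \ref{as:steps} and \eqref{eq:noise}, so Theorem \ref{thm:main}(b) applies.

\begin{prop}
For every finite game, every $\eta>0$ and every fully mixed profile $x^\sharp$, the mechanism with the target signal makes the empirical distributions converge to $x^\sharp$ almost surely, and its prices converge.
\end{prop}

The planner needs no information on payoffs. The result includes games in which unpriced stochastic fictitious play almost surely fails to converge \cite{BH}.

\section{Conclusion}\label{sec:concl}
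Slow incentive design does not require a monotone game, a unique equilibrium, or learning that converges under fixed prices. Within the class of rules studied here, the limit on how slowly prices may move comes from noise, and it lies at $\beta_k\asymp\gamma_k^{3/2}\sqrt{\log k}$.

The guarantees are asymptotic. The detour through a corner can be costly, and we have not optimized the powers of $K$. The planner must know the players' step sizes up to constant factors, and it observes its signal exactly. Assumption \ref{as:rule} does not contain every rule that converges under fixed prices. Whether Theorem \ref{thm:main} extends to imitative rules such as the replicator dynamics remains open.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:rules}}
We drop the index $k$. In cases (i)--(iii) there are a vector $g$ and constants $\mu,L'>0$ with
\[
\ip{F(x)+p+g}{f-y}\le0\ \ (y\in X),\qquad\ip{g}{f-x}\ge\mu|f-x|^2,\qquad|g|\le L'|f-x|.
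\]
Indeed, take $g_i=F_i(f_i,x_{-i})-F_i(x)$ in (i), $g=(f-x)/\eta$ in (ii), and $g=F(f)-F(x)$ in (iii). Hence
\[
\ip{F(x)+p}{f-y}\le-\ip{g}{f-x}-\ip{g}{x-y}\le-\frac\mu2|f-x|^2+\frac{L'^2}{2\mu}|x-y|^2 .
\]
The logit response minimizes $\ip{F(x)+p}{\cdot}+h$, which is $\mu$-strongly convex on $X$ for some $\mu>0$. The left side of \eqref{eq:rule} is then at most $-\frac\mu2|f-y|^2\le\frac\mu2|x-y|^2-\frac\mu4|f-x|^2$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
For $T>0$, the \emph{window of length $T$} at $k$ is $[k,k^+]$, where $k^+$ is the least $l$ with $t_l\ge t_k+T$. The first lemma holds for any slow mechanism.

\begin{lemma}\label{lem:rest}
Let $F$ be Lipschitz and let Assumption \ref{as:rule} hold. Suppose that $\sum\gamma_k=\infty$, $\sum\gamma_k^2<\infty$ and $\eps_k\to0$. Use windows of length $1$. Almost surely:
\begin{itemize}
\item[(a)] if $\max_{k\le l\le k^+}|x_l-x_k|\to0$, every limit point $(x,p)$ of $(x_k,\Pi p_k)$ satisfies \eqref{eq:VI};
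\item[(b)] if $x_k$ tends to a relative interior point $x^\sharp$, then $\Pi p_k\to-\Pi(F+\nabla h)(x^\sharp)$.
\end{itemize}
\end{lemma}

\begin{proof}
The martingale $\sum\gamma_k\xi_{k+1}$ converges almost surely. Let $\bar f_k$ be the $\gamma_l$-weighted average of $f_l$ over $k\le l<k^+$. Under the hypothesis of (a), summing \eqref{eq:x} over the window gives $\bar f_k-x_k\to0$. The price varies by $o(1)$ on the window. Averaging \eqref{eq:rule} and using the convexity of $h$, we get, uniformly in $y\in X$,
\[
\ip{F(x_k)+\Pi p_k}{\bar f_k-y}+h(\bar f_k)-h(y)\le\kappa|x_k-y|^2+o(1).
\]
Pass to a limit point, replace $y$ by $x+\omega(y-x)$, use convexity again, divide by $\omega$ and let $\omega\downarrow0$. This proves (a).

In (b), take $y=\bar f_k-\omega\,\Pi p_k/|\Pi p_k|$ with a small fixed $\omega>0$ whenever $\Pi p_k\ne0$. This shows that $\Pi p_k$ is bounded. Part (a) then identifies its only limit point.
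\end{proof}

We now study one round with gain $K$, conditionally on the history at its start. The times $k'$ and $k_0$ are then deterministic. Let $\tau\in[k_0,\infty]$ be the stopping time at which the round ends.

Lemmas \ref{lem:wait}--\ref{lem:budget} hold for every sufficiently large $K$, provided that the round starts after a deterministic time depending on $K$. Constants $C$ do not depend on $K$, while constants $C_K$ may. The notation $o(\cdot)$ refers to the starting time tending to infinity with $K$ fixed, uniformly over histories.

Put $v_k=f_k-x_k$, so that $x_{k+1}=x_k+\gamma_k(Av_k+\xi_{k+1})$. Let $c=\frac12\min_i\alpha_i$ and $\|u\|^2=\ip{u}{A^{-1}u}$. Then $2c\|u\|^2\le|u|^2\le\|u\|^2$. For pairs, set $\|(u,w)\|^2=\|u\|^2+\|w\|^2$. Let $\sigma$ be a constant that bounds $\|(\xi_k,\xi_k)\|$, with $\sigma=0$ if $\xi\equiv0$. In both cases of the theorem,
\begin{equation}\label{eq:small}
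\sigma^2\gamma_k\log t_k=o(\eps_k^2).
\end{equation}

\begin{lemma}[The players come to rest]\label{lem:wait}
Let $x^K$ be an equilibrium for $K\nu$. Then $\E|x_{k_0}-x^K|^2=o(\eps_{k_0}^2)$.
\end{lemma}

\begin{proof}
Let $G(y)=\ip{F(x^K)+K\nu}{y-x^K}+h(y)-h(x^K)$, which is nonnegative on $X$. We claim that
\begin{equation}\label{eq:growth}
G(y)\ge R_K|y-x^K|^2\quad(y\in X),\qquad\text{where }R_K\to\infty\text{ as }K\to\infty.
\end{equation}
If $h=0$, then \eqref{eq:nu} gives $G(y)\ge G(y)-G(x^\circ)\ge(K-C)|y-x^\circ|$. So $x^K=x^\circ$, and \eqref{eq:growth} follows because $X$ is bounded.

In the logit case the same argument gives $G(y)\ge K|y-x^\circ|-C$. This proves \eqref{eq:growth} for $|y-x^\circ|\ge K^{-1/2}$, and it shows that $|x^K-x^\circ|\le C/K$. On the part of $X$ within distance $K^{-1/2}$ of $x^\circ$, every coordinate outside the support of $x^\circ$ is at most $K^{-1/2}$. These coordinates carry at least a fraction $1/n$ of the squared norm of any vector in $V$. Hence $G$ is strongly convex there with modulus $\sqrt K/(n\eta)$. Its minimizer $x^K$ lies in this region, which proves \eqref{eq:growth}.

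For $k'\le k<k_0$, put $u=x_k-x^K$. Inequality \eqref{eq:rule} with $y=x^K$ gives
\[
R_K|f_k-x^K|^2\le G(f_k)\le\kappa|u|^2+L|u|\,|f_k-x^K| .
\]
Once $R_K>16\kappa+4L$, this forces $|u+v_k|=|f_k-x^K|\le|u|/4$. So $\ip{u}{v_k}\le-\frac34|u|^2$ and $|v_k|\le\frac54|u|$. For small $\gamma_k$ we obtain
\[
\|u+\gamma_kAv_k\|^2\le\|u\|^2-\gamma_k|u|^2\le(1-2c\gamma_k)\|u\|^2 .
\]
Let $m_k=\E\|x_k-x^K\|^2/\eps_k^2$. By Assumption \ref{as:steps}(ii) and \eqref{eq:small}, $m_{k+1}\le(1-c\gamma_k)m_k+o(\gamma_k)$. Thus $m_{k_0}\le C\eps_{k'}^{-2}e^{-c/\eps_{k'}}+o(1)=o(1)$.
\end{proof}

We turn to the steering stage. For $K\ge2L$, the map $x\mapsto F(x)+Kx$ is strongly monotone with modulus $K/2$. Each $s\in\R^n$ therefore determines a unique $\bar x(s)\in X$ with $-F(\bar x(s))-K\bar x(s)-s\in\partial h(\bar x(s))$, and
\begin{equation}\label{eq:mono}
\ip{\bar x(s)-\bar x(s')}{s-s'}\le-\frac K2|\bar x(s)-\bar x(s')|^2,\qquad|\bar x(s)-\bar x(s')|\le\frac2K|s-s'| .
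\end{equation}
For $k_0\le k\le\tau$ define
\[
s_k=p_k-Kz_k,\quad\bar x_k=\bar x(s_k),\quad u_k=x_k-\bar x_k,\quad w_k=x_k-z_k,\quad Z_k=(u_k,w_k).
\]
With $\delta_k=K^{-4}\beta_k$, the update \eqref{eq:p} reads $s_{k+1}=s_k+\delta_kr_k$. For the externality signal, $s_{k+1}$ is a convex combination of $s_k$ and $e(x_k)-Kz_k$, with $z_k\in X$, so $|s_k|\le CK$. The target signal is bounded. For either signal, and in every round,
\begin{equation}\label{eq:rbound}
|r_k|\le CK .
\end{equation}

\begin{lemma}[Contraction]\label{lem:contract}
For $k_0\le k<\tau$ we have $Z_{k+1}=\bar Z_{k}+\gamma_k(\xi_{k+1},\xi_{k+1})$, where $\bar Z_k$ is $\F_k$-measurable and
\begin{equation}\label{eq:contract}
\|\bar Z_k\|^2\le(1-c\gamma_k)\|Z_k\|^2+CK^{-10}\gamma_k\eps_k^2|r_k|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $k$ where possible. Since $K^2\gamma\le1$, the decomposition holds with
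\[
\bar Z=Z+\gamma B-(\bar x_{k+1}-\bar x_k,0),\qquad B=(Av,\;Av-K^2w).
\]
The point $\bar x_k$ is an equilibrium for the price $s+K\bar x_k=p-K(u-w)$. Subtract \eqref{eq:VI} for this equilibrium, tested at $f_k$, from \eqref{eq:rule} with $y=\bar x_k$. This gives
\[
K\ip{u-w}{u+v}\le\kappa|u|^2-\kappa^{-1}|v|^2+L|u||u+v|\le C|u|^2-\frac{|v|^2}{2\kappa}.
\]
By Young's inequality,
\begin{align*}
\ip{u+w}{v}&=\ip{u-w}{u+v}-|u|^2+\ip wu+2\ip wv\\
&\le-\Big(\frac34-\frac CK\Big)|u|^2-\frac{|v|^2}{4\kappa K}+(1+4\kappa K)|w|^2 .
\end{align*}
The inner product of $Z$ and $B$ associated with $\|\cdot\|$ equals $\ip{u+w}{v}-K^2\|w\|^2$. For large $K$ it is at most
\[
-\frac12|u|^2-\frac{|v|^2}{4\kappa K}-\frac{K^2}2\|w\|^2 .
\]
Also $\|B\|^2\le3|v|^2+2K^4\|w\|^2$. For small $\gamma$ it follows that
\[
\|Z+\gamma B\|^2\le\|Z\|^2-\gamma(|u|^2+\|w\|^2)\le(1-c\gamma)^2\|Z\|^2 .
\]
By \eqref{eq:mono}, $\|\bar x_{k+1}-\bar x_k\|\le CK^{-5}\gamma\eps|r|$. Hence $\|\bar Z\|\le(1-c\gamma)\|Z\|+c\gamma\cdot CK^{-5}\eps|r|$, and convexity of the square gives \eqref{eq:contract}.
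\end{proof}

\begin{lemma}[The speed test]\label{lem:speed}
The probability that $\tau<\infty$ and \eqref{eq:p} would violate \eqref{eq:slow} at time $\tau$ is $o(1)$.
\end{lemma}

\begin{proof}
Let $\theta=K^{-3}/2$ and $Y_k=\|Z_k\|^2/(\theta\eps_k)^2$. If $Y_k\le1$, then by \eqref{eq:rbound} the step proposed by \eqref{eq:p} has length at most $CK^{-3}\beta_k+\beta_k/2\le\beta_k$. It suffices to show that, with probability $1-o(1)$, we have $Y_k\le1$ for all $k_0\le k\le\tau$.

Initially $w_{k_0}=0$. Since $\bar x(K\nu-Kx^K)=x^K$ and $s_{k_0}=K\nu-Kx_{k_0}$, \eqref{eq:mono} gives $|u_{k_0}|\le3|x_{k_0}-x^K|$. By Lemma \ref{lem:wait}, $Y_{k_0}\le1/4$ with probability $1-o(1)$.

Suppose that $k<\tau$ and $Y_k\le1$. By \eqref{eq:rbound} and \eqref{eq:contract}, for large $K$,
\[
\|\bar Z_k\|^2/(\theta\eps_k)^2\le(1-c\gamma_k)Y_k+c\gamma_k/8\le1 .
\]
Let $\lambda_k=4\log t_k$. Then $\lambda_{k+1}/\eps_{k+1}^2=(1+o(\gamma_k))\lambda_k/\eps_k^2$. Expanding $\|Z_{k+1}\|^2$ and using \eqref{eq:small}, we obtain
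\[
\lambda_{k+1}Y_{k+1}\le(1-c\gamma_k)\lambda_kY_k+c\gamma_k\lambda_k/8+o(\gamma_k\lambda_k)+\zeta_{k+1}.
\]
Here the cross term $\zeta_{k+1}$ has conditional mean zero and $|\zeta_{k+1}|\le3\lambda_k\gamma_k\sigma/(\theta\eps_k)$. Hoeffding's lemma and \eqref{eq:small} give $\log\E[e^{\zeta_{k+1}}\mid\F_k]=o(\gamma_k\lambda_k)$. By convexity of the exponential,
\[
\E[e^{\lambda_{k+1}Y_{k+1}}\mid\F_k]\le\exp\big((1-c\gamma_k)\lambda_kY_k+c\gamma_k\log t_k\big)\le e^{\lambda_kY_k}+\gamma_kt_k .
\]
Therefore $t_k^{-4}e^{\lambda_kY_k}+\sum_{j\ge k}\gamma_jt_j^{-3}$, stopped at $\tau$ or when $Y_k$ first exceeds $1$, is a nonnegative supermartingale. It exceeds $1$ whenever $Y_k>1$. On $\{Y_{k_0}\le1/4\}$ its initial value is at most $t_{k_0}^{-3}+\sum_{j\ge k_0}\gamma_jt_j^{-3}=o(1)$. The maximal inequality completes the proof.
\end{proof}

\begin{lemma}[The signal test]\label{lem:budget}
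We have $\PP\big(\sum_{k_0\le k<\tau}\beta_k|r_k|^2>K^7\big)\le C/K$.
\end{lemma}

\begin{proof}
For each signal we construct a function $Q\ge0$ with $Q(s_{k_0})\le CK^2$ such that, whenever $k<\tau$ and $Q(s_k)\le K^3$,
\begin{equation}\label{eq:Q}
Q(s_{k+1})\le Q(s_k)-\tfrac14\delta_k|r_k|^2+C_K\delta_k\|Z_k\|^2 .
\end{equation}

\emph{Externality signal.} Let $\Psi=\Phi+h$ and $\bar r(s)=e(\bar x(s))-K\bar x(s)-s$. By the definition of $\bar x$, we have $\bar r(s)\in\partial\Psi(\bar x(s))$. Set
\[
Q(s)=4K\big(\Psi(\bar x(s))-\Psi(x^\dagger)\big)+\tfrac12|\bar r(s)|^2 ,
\]
so that $Q(s_{k_0})\le CK^2$. Put $q=K(\bar x_{k+1}-\bar x_k)/\delta_k$. By \eqref{eq:mono}, $\ip q{r_k}\le-\frac12|q|^2$ and $|q|\le2|r_k|$. When $K$ exceeds the Lipschitz constant of $e$, we can write $\bar r(s_{k+1})-\bar r(s_k)=\delta_k(g-r_k)$ with $|g|\le2|q|$. The subgradient inequalities for $\Psi$ and $\frac12|\cdot|^2$, taken at the new point, give
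\[
Q(s_{k+1})-Q(s_k)\le\delta_k\ip{\bar r(s_{k+1})}{4q+g-r_k}.
\]
Now
\[
\ip{r_k}{4q+g-r_k}\le-2|q|^2+2|q||r_k|-|r_k|^2\le-\tfrac12|r_k|^2 .
\]
Moreover, $|4q+g-r_k|\le13|r_k|$ and $|\bar r(s_{k+1})-r_k|\le CK\|Z_k\|+5\delta_k|r_k|$. Young's inequality gives \eqref{eq:Q} for small $\delta_k$.

\emph{Target signal.} The set $\Sigma=\{s:\bar x(s)=x^\sharp\}=-F(x^\sharp)-Kx^\sharp-\partial h(x^\sharp)$ is nonempty, closed and convex. Set $Q(s)=\frac12\operatorname{dist}(s,\Sigma)^2$, so that $Q(s_{k_0})\le CK^2$.

Since $X$ is a polytope, its normal cone at any point near $x^\sharp$ is contained in its normal cone at $x^\sharp$. Also $\nabla h$ is Lipschitz near $x^\sharp$. Hence $\operatorname{dist}(s,\Sigma)\le CK|\bar x(s)-x^\sharp|$ when $\bar x(s)$ lies in a fixed neighborhood of $x^\sharp$. Outside that neighborhood $|\bar x(s)-x^\sharp|$ is bounded below. So $\operatorname{dist}(s,\Sigma)\le C_K|\bar x(s)-x^\sharp|$ on all of $\{Q\le K^3\}$.

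Let $s'$ be the projection of $s_k$ onto $\Sigma$. Since $r_k=(\bar x_k-x^\sharp)+u_k$, \eqref{eq:mono} gives
\[
\ip{r_k}{s_k-s'}\le-\frac K2|\bar x_k-x^\sharp|^2+C_K|u_k||\bar x_k-x^\sharp|\le-\frac12|r_k|^2+C_K|u_k|^2 .
\]
Now \eqref{eq:Q} follows from $Q(s_{k+1})\le\frac12|s_k+\delta_kr_k-s'|^2$.

\emph{Conclusion for both signals.} By Lemma \ref{lem:contract} and Assumption \ref{as:steps}(ii), for $k<\tau$,
\[
\E[\eps_{k+1}\|Z_{k+1}\|^2\mid\F_k]\le\eps_k\|Z_k\|^2-\frac c2\beta_k\|Z_k\|^2+C\eps_k^2\beta_k|r_k|^2+\sigma^2\gamma_k^2 .
\]
Let $C_K'=2C_K/c$, with $C_K$ from \eqref{eq:Q}, and define
\[
U_k=Q(s_k)+C_K'\eps_k\|Z_k\|^2+\frac18\sum_{j=k_0}^{k-1}\delta_j|r_j|^2+C_K'\sigma^2\sum_{j\ge k}\gamma_j^2 .
\]
Since $\eps_k\to0$, we have $C_K'C\eps_k^2\beta_k\le\delta_k/8$ in a late round. Thus $U_k$, stopped at $\tau$ or when it first exceeds $K^3/8$, is a nonnegative supermartingale. Its initial value is at most $CK^2+o(1)$. On the event in the statement it exceeds $K^3/8$, so the maximal inequality proves the lemma.
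\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm:main}]
By Lemmas \ref{lem:speed} and \ref{lem:budget}, there is a gain $K$ such that every sufficiently late round with this gain lasts forever with conditional probability at least $1/2$. This gain recurs infinitely often in the schedule, and each round takes at least one step. Almost surely, therefore, some round lasts forever. Its ramp and wait are finite because $\sum\beta_k=\sum\gamma_k=\infty$.

Consider this last round, whatever its gain $K$. The signal is bounded by \eqref{eq:rbound}, and the speed test never fails. So \eqref{eq:p} gives $|z_{k+1}-z_k|=O(\beta_k)$, and \eqref{eq:z} gives $|x_k-z_k|=O(\eps_k)$. In particular the hypothesis of Lemma \ref{lem:rest}(a) holds.

The sequence $r(z_k,p_k)$ has increments at most $C_K\beta_k$ and differs from $r_k$ by $o(1)$. Fix $\omega>0$. If $|r_k|\ge3\omega$ for a large $k$, then $|r_j|\ge\omega$ on a stretch of indices starting at $k$ whose $\beta_j$ sum to at least $\omega/C_K$. The signal test gives $\sum\beta_j|r_j|^2<\infty$, so this cannot happen for arbitrarily large $k$. Hence $r_k\to0$.

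For the externality signal, $p_k-e(x_k)\to0$. By Lemma \ref{lem:rest}(a), every limit point $x$ of $x_k$ is an equilibrium for $e(x)$. This says that $-\nabla\Phi(x)\in\partial h(x)$, so $x=x^\dagger$. Part (a) follows.

For the target signal, $r_k\to0$ says that $x_k\to x^\sharp$. The price increments in the last steering stage lie in $V$. If $x^\sharp$ is in the relative interior, Lemma \ref{lem:rest}(b) therefore shows that $p_k$ converges.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Replace $p_k$ by $\Pi p_k$, which preserves \eqref{eq:slow}. Let $\rho_k=\sqrt{\gamma_k\log k}$ and $\Omega_0=\{x_k\to x^\sharp\}$, and assume $c_0\le1$. Constants below are deterministic and do not depend on $c_0$ or on the mechanism. The time from which a pathwise estimate holds may be random. Since $a<1$, the ratios $\gamma_l/\gamma_k$ and $\rho_l/\rho_k$ tend to $1$ uniformly on windows of fixed length.

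By Lemma \ref{lem:rest}(b), $p_k\to p^\sharp$ almost surely on $\Omega_0$. As $H$ is invertible, there is a continuously differentiable branch $x^*(p)$ of solutions of $f(x,p)=x$ through $(x^\sharp,p^\sharp)$. Extend it from a small ball to a Lipschitz map on $V$ with values in the affine hull of $X$, and put $u_k=x_k-x^*(p_k)$. On $\Omega_0$ we have $u_k\to0$ and, for large $k$,
\begin{equation}\label{eq:lin}
u_{k+1}=u_k+\gamma_k(Hu_k+\xi_{k+1}+d_k),\qquad|d_k|\le C_1c_0\rho_k+o(|u_k|).
\end{equation}
Whenever $(x_k,p_k)$ is outside the neighborhood in (iii), replace $\xi_{k+1}$ in the formulas below by an independent uniform unit vector of $V$, enlarging the probability space. On $\Omega_0$ this changes finitely many terms, so \eqref{eq:lin} still holds for large $k$. The variance bound in (iii) now holds at all times, possibly with a smaller $\sigma_0$.

\medskip
\emph{Step 1: on $\Omega_0$, $|u_k|\le C_2\rho_k$ for large $k$.}
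Use windows of length $1$. By Azuma's inequality and the Borel--Cantelli lemma, almost surely
\[
\max_{k<l\le k^+}\Big|\sum_{j=k}^{l-1}\gamma_j\xi_{j+1}\Big|\le C\rho_k\qquad\text{for large }k .
\]
Apply the discrete Gronwall inequality to $u_l$, and then to $u_l-\prod_{j=k}^{l-1}(I+\gamma_jH)u_k$. The product over the whole window tends to $e^H$, so
\begin{equation}\label{eq:window}
\max_{k\le l\le k^+}|u_l|\le C(|u_k|+\rho_k),\qquad|u_{k^+}-e^Hu_k|\le C\rho_k+o(|u_k|).
\end{equation}
Choose $q<1$ and norms on the stable and unstable subspaces of $H$ in which $e^H$ contracts by the factor $q$ and expands by the factor $1/q$, respectively. Fix $\omega>0$ with $q+\omega<1<q^{-1}-\omega$.

Along consecutive windows $k_{m+1}=k_m^+$, let $u_m^{\rm s}$ and $u_m^{\rm u}$ be the norms of the two components of $u_{k_m}$. Put $R_m=\max\{u_m^{\rm s},u_m^{\rm u},C'\rho_{k_m}\}$. For a large enough constant $C'$ and all large $m$, \eqref{eq:window} gives
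\[
u_{m+1}^{\rm s}\le qu_m^{\rm s}+\omega R_m,\qquad u_{m+1}^{\rm u}\ge q^{-1}u_m^{\rm u}-\omega R_m .
\]
If $R_m=u_m^{\rm u}$ for one large $m$, this equality persists and $u_m^{\rm u}$ grows geometrically. That contradicts $u_k\to0$. Hence $R_{m+1}\le\max\{(q+\omega)R_m,C'\rho_{k_{m+1}}\}$ for all large $m$. Since $\rho_{k_{m+1}}/\rho_{k_m}\to1$, eventually $R_m=C'\rho_{k_m}$. The first bound in \eqref{eq:window} completes the step.

\medskip
\emph{Step 2: on $\Omega_0$, the current state predicts the future noise.}
Take a real-linear map $\varphi:V\to\mathbb C$ of norm $1$ with $\varphi\circ H=\mu\varphi$, $\re\mu>0$ and $\re\varphi\ne0$. Now use windows of length $T\ge1$, and put
\[
\pi_{k,l}=\prod_{j=k}^{l-1}(1+\gamma_j\mu)^{-1}=(1+o(1))e^{-\mu(t_l-t_k)},\qquad N_k=\sum_{j=k}^{k^+-1}\gamma_j\pi_{k,j+1}\varphi(\xi_{j+1}).
\]
Solving \eqref{eq:lin} gives
\[
\varphi(u_k)+N_k=\pi_{k,k^+}\varphi(u_{k^+})-\sum_{j=k}^{k^+-1}\gamma_j\pi_{k,j+1}\varphi(d_j).
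\]
By Step 1, on $\Omega_0$ and for large $k$,
\begin{equation}\label{eq:predict}
|\varphi(u_k)+N_k|\le2\big(C_2e^{-T\re\mu}+C_1c_0T\big)\rho_k .
\end{equation}

\medskip
\emph{Step 3: the noise cannot be predicted this well.}
We show that there is $c_1>0$, independent of $T$, such that for large $k$
\begin{equation}\label{eq:anti}
\PP\big(|\varphi(u_k)+N_k|\ge c_1\rho_k\mid\F_k\big)\ge\tfrac12k^{-(1-a)/2}.
\end{equation}
Choose $T_0\in(0,1]$ so that, for large $k$, the functional $\re(\pi_{k,l}\varphi)$ has at least half the norm of $\re\varphi$ whenever $t_l-t_k\le T_0$. Starting at $k$, take $m=\lfloor c_2\log k\rfloor$ consecutive blocks of $J=\lfloor T_0/(m\gamma_k)\rfloor$ steps, with $c_2>0$ chosen below.

Let $Y$ be the contribution of one block to $\re N_k$. Conditionally on the history before that block,
\[
\E Y=0,\qquad\E Y^2\ge C^{-1}J\gamma_k^2,\qquad\E Y^4\le CJ^2\gamma_k^4 ,
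\]
where the last bound follows from Azuma's inequality. By H\"older's inequality,
\[
\E Y_+=\E Y_-=\tfrac12\E|Y|\ge\tfrac12(\E Y^2)^{3/2}(\E Y^4)^{-1/2}.
\]
The Paley--Zygmund inequality then gives $c_3>0$ and $q_0\in(0,1)$, independent of $c_2$ and $T$, such that each of $Y$ and $-Y$ exceeds $c_3\sqrt J\gamma_k$ with conditional probability at least $q_0$.

Set $c_2=(1-a)/(2\log(1/q_0))$. With probability at least $q_0^m\ge k^{-(1-a)/2}$, every block contributes at least this amount in the direction of the sign of $\re\varphi(u_k)$, taken as positive if this number is zero. The total is at least $c_3m\sqrt J\gamma_k\ge2c_1\rho_k$, where $c_1=c_3\sqrt{c_2T_0}/4$. Given the history up to the end of the blocks, the rest of $N_k$ has mean zero and variance $O(T\gamma_k)=o(\rho_k^2)$. Chebyshev's inequality now yields \eqref{eq:anti}.

\medskip
Along consecutive windows of length $T$ we have $k_m^{1-a}=O(m)$, so the lower bounds in \eqref{eq:anti} have an infinite sum. By L\'evy's conditional Borel--Cantelli lemma, almost surely $|\varphi(u_k)+N_k|\ge c_1\rho_k$ infinitely often. Choose $T$ large and then $c_0$ small, so that the coefficient of $\rho_k$ in \eqref{eq:predict} is less than $c_1$. It follows that $\PP(\Omega_0)=0$. \qed

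\subsection{Proof of Corollary \ref{cor:sharp}}
Since $t_k\le k$, the first statement follows from Theorem \ref{thm:main}(a). For the second, take $\Lambda>0$ and
\[
X=[-1,1]^2,\qquad\ell_i(x)=\Lambda\big(\tfrac12x_i^2-2x_1x_2\big),\qquad\Phi(x)=\tfrac12|x|^2,\qquad A=I .
\]
The best response $f_i(x,p)$ is the projection of $2x_{-i}-p_i/\Lambda$ onto $[-1,1]$. Let the coordinates of $y_{k+1}$ be conditionally independent, with values $\pm1$ and means $f_i(x_k,p_k)$. At $x^\dagger=0$ the matrix $H$ has eigenvalues $1$ and $-3$, and the noise covariance is close to $I$ for $(x_k,p_k)$ near $(0,0)$.

For $\Lambda=1$, Theorem \ref{thm:lower} applies with some constant $c_0$. The process depends on prices only through $p/\Lambda$, so for general $\Lambda$ its conclusion holds with the constant $\Lambda c_0$. Choose $\Lambda$ so that $\Lambda c_0$ exceeds the bound on $\beta_k/(\gamma_k^{3/2}\sqrt{\log k})$. Finally, for $\beta_k=k^{-b}$ this ratio tends to infinity if $b<3a/2$ and to zero otherwise. \qed

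\begin{thebibliography}{99}

\bibitem{AWC} E.~H. Abed, H.~O. Wang, and R.~C. Chen. Stabilization of period doubling bifurcations and implications for control of chaos. \emph{Physica D}, 70:154--164, 1994.

\bibitem{BH} M.~Bena\"im and M.~W. Hirsch. Mixed equilibria and dynamical systems arising from fictitious play in perturbed games. \emph{Games and Economic Behavior}, 29:36--72, 1999.

\bibitem{Bor} V.~S. Borkar. Stochastic approximation with two time scales. \emph{Systems \& Control Letters}, 29(5):291--294, 1997.

\bibitem{CBB} S.~Chandak, I.~Bistritz, and N.~Bambos. Learning to control unknown strongly monotone games. arXiv:2407.00575, 2024.

\bibitem{CT} J.-M. Coron and E.~Tr\'elat. Global steady-state controllability of one-dimensional semilinear heat equations. \emph{SIAM Journal on Control and Optimization}, 43(2):549--569, 2004.

\bibitem{Liu} B.~Liu, J.~Li, Z.~Yang, H.-T. Wai, M.~Hong, Y.~M. Nie, and Z.~Wang. Inducing equilibria via incentives: Simultaneous design-and-play ensures global convergence. In \emph{Advances in Neural Information Processing Systems}, 2022.

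\bibitem{MKWS22} C.~Maheshwari, K.~Kulkarni, M.~Wu, and S.~S. Sastry. Inducing social optimality in games via adaptive incentive design. arXiv:2204.05507, 2022.

\bibitem{MKWS26} C.~Maheshwari, K.~Kulkarni, M.~Wu, and S.~Sastry. Adaptive incentive design with learning agents. \emph{IEEE Transactions on Automatic Control}, 71(6):3619--3633, 2026.

\bibitem{Mar} B.~M\aa rtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. \emph{Systems \& Control Letters}, 6(2):87--91, 1985.

\bibitem{OGY} E.~Ott, C.~Grebogi, and J.~A. Yorke. Controlling chaos. \emph{Physical Review Letters}, 64:1196--1199, 1990.

\bibitem{Pem} R.~Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Annals of Probability}, 18(2):698--712, 1990.

\bibitem{San02} W.~H. Sandholm. Evolutionary implementation and congestion pricing. \emph{Review of Economic Studies}, 69(3):667--689, 2002.

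\bibitem{San05} W.~H. Sandholm. Negative externalities and evolutionary implementation. \emph{Review of Economic Studies}, 72(3):885--915, 2005.

\bibitem{SCM} M.~Shakarami, A.~Cherukuri, and N.~Monshizadeh. Dynamic interventions with limited knowledge in network games. arXiv:2205.15673, 2022.

\bibitem{SA} J.~S. Shamma and G.~Arslan. Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria. \emph{IEEE Transactions on Automatic Control}, 50(3):312--327, 2005.

\bibitem{SK} J.~Sieber and B.~Krauskopf. Control based bifurcation analysis for experiments. \emph{Nonlinear Dynamics}, 51:365--377, 2008.

\bibitem{VZZ} G.~Vasileiou, L.~Zhang, and S.~Zhang. Incentive design without hypergradients: A social-gradient method. arXiv:2604.11346, 2026.

\bibitem{YYIH} Y.~Yan, M.~Ye, H.~Ishii, and T.~Hayakawa. Incentive mechanisms for welfare maximization under individual rationality in noncooperative dynamical systems. arXiv:2610.30718, 2026.

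\bibitem{Zhang} B.~H. Zhang, G.~Farina, I.~Anagnostides, F.~Cacciamani, S.~McAleer, A.~Haupt, A.~Celli, N.~Gatti, V.~Conitzer, and T.~Sandholm. Steering no-regret learners to a desired equilibrium. arXiv:2306.05221, 2023.

\end{thebibliography}
\end{document}
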